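\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\D}{\mathbf{\Delta}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Secant Criterion for Arbitrary Disks, and the Interconnections
for which Diagonal Scaling is Always Exact}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pates's generalised secant criterion decides robust invertibility of a cyclic
interconnection of scalar subsystems that lie in scaled copies of one disk,
symmetric about the real axis. We allow every subsystem its own generalised
disk, in any position in the extended complex plane. The resulting criterion is
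necessary and sufficient, is explicit once one scalar equation has been solved,
and is equivalent to the existence of a diagonal certificate. We then determine
all the interconnections for which robust invertibility implies such a
certificate for every choice of complex generalised disks. In the irreducible
case they are precisely the reciprocal networks and the rings of reciprocal
networks, up to a change of variables at each subsystem.
\end{abstract}

\subsection*{Notation}

The imaginary unit is $\ii$. A \emph{generalised disk} is the image in
$\C\cup\{\infty\}$ of the closed unit disk under a M\"obius transform with
complex coefficients. Linear maps act on $\C^p$-valued variables coordinate by
coordinate, and Hermitian forms are evaluated on such variables by summing over
the $p$ coordinates. The Euclidean norm is $|\cdot|$. A square matrix is
\emph{irreducible} if its directed graph is strongly connected.

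\section{Introduction}

The Secant Criterion \cite{TO78,Thr91,Son06} and the small gain theorem both
bound the geometric mean of $n$ indices, one for each subsystem in a feedback
loop. Pates \cite{Pat23} explained the similarity. If the $k$th subsystem takes
values in $\gamma_k\D$, where $\D$ is a generalised disk symmetric about the
real axis, then the loop equations are robustly invertible exactly when
$\bar\gamma=(\gamma_1\cdots\gamma_n)^{1/n}$ satisfies two quadratic
inequalities. His proof shows that a structured singular value $\mu$ equals its
diagonally scaled upper bound, by scaling the relevant matrix to a normal one.
This leaves two questions.
\begin{enumerate}
\item What replaces the inequalities when the disks have different shapes? A lag
and a delay, for instance, are best described by different disks, and the
normality argument then no longer applies.
\item For which other interconnections is diagonal scaling exact, whatever the
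disks?
\end{enumerate}

The first question asks whether $-1$ lies in a product of disks. Boundaries of
such products are described parametrically in \cite{PSS94,FP02}. More recently,
Yang, Chen and Qiu \cite{YCQ26} obtained necessary and sufficient conditions for
multivariable loops from products of rotated scaled relative graphs. These are
graphical tests on a product of sets. On the second question, exactness is known
for at most three subsystems \cite{Doy82} and for reciprocal networks
\cite{You59,YK95}, and it can fail for four subsystems \cite{PD93}.

This paper answers both questions. Theorem~\ref{thm:1} gives an inequality in
the geometric mean for arbitrary disks, half-planes and disk exteriors. The
angle $\pi/n$ is replaced by $n$ angles that depend on the shapes of the disks
but not on their scalings. Theorem~\ref{thm:2} classifies the interconnections
for which diagonal scaling is exact for all complex disks. The cycle, the three
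subsystem case and the reciprocal case belong to a single family, and no
irreducible interconnection outside that family has the property.

\section{Results}

Section~\ref{sec:cyc} sets up the problem and treats the cycle, and
Section~\ref{sec:net} contains the classification. Stability statements,
examples and a comparison with earlier work follow in
Sections~\ref{sec:stab}--\ref{sec:prior}.

\subsection{Matrix invertibility for the cyclic interconnection}\label{sec:cyc}

Let $n\ge2$ subsystems, with inputs $u_k$ and outputs $y_k$, be connected through
$u=Sy$, where $S\in\C^{n\times n}$. Any generalised disk can be written as
$\D_k=\{y/u:q_k(u,y)\le0,\ (u,y)\ne0\}$, where
\begin{equation}\label{eq:q}
q_k(u,y)=a_k|y|^2-2\re(\bar b_k\bar uy)+c_k|u|^2,\qquad |b_k|^2-a_kc_k=1,
\end{equation}
with $a_k,c_k$ real and $b_k\in\C$. Up to positive multiples, these are all the
indefinite Hermitian forms on $\C^2$. If $a_k>0$, the disk has centre $b_k/a_k$
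and radius $1/a_k$. It contains $\infty$ exactly when $a_k\le0$, and $0$ exactly
when $c_k\le0$.

The interconnection is \emph{robustly invertible} if
\[
R=\begin{bmatrix}\diag(\nu_1,\dots,\nu_n)&\diag(\delta_1,\dots,\delta_n)\\
I_n&S\end{bmatrix}
\]
is invertible whenever $\nu_k/\delta_k\in\D_k$ for all $k$. Equivalently,
\begin{equation}\label{eq:sol}
u=Sy,\qquad q_k(u_k,y_k)\le0\quad(k=1,\dots,n)
\end{equation}
has no nonzero \emph{scalar solution}. A solution with $u_k,y_k\in\C^p$, for some
$p$, is a \emph{vector solution}. A \emph{diagonal certificate} is a choice of
$\lambda_k>0$ for which $\sum_k\lambda_kq_k((Sy)_k,y_k)$ is positive definite in
$y$. We record the standard duality between these notions.

\begin{lemma}\label{lem:dual}
A diagonal certificate exists if and only if \eqref{eq:sol} has no nonzero
vector solution.
\end{lemma}
\begin{proof}
A certificate excludes such solutions, by summing over the coordinates.
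Conversely, write $q_k((Sy)_k,y_k)=y^*Q_ky$. If there is no nonzero vector
solution, the compact convex set $\{(\tr Q_kX)_k:X\succeq0,\ \tr X=1\}$ misses
the nonpositive orthant. Strict separation gives $\lambda_k\ge0$ with
$\sum\lambda_kQ_k\succ0$, and these can be perturbed to be positive.
\end{proof}

The cyclic interconnection is $u_1=-y_n$, $u_{k+1}=y_k$. Moving the minus sign
around the loop only changes the signs of some pairs $(u_k,y_k)$, so we number
the subsystems so that $|b_n|=\min_k|b_k|$. Write $b_k=|b_k|e^{\ii\phi_k}$, with
$\phi_k$ arbitrary if $b_k=0$, and define $\psi\in[0,\pi]$ by
$\cos\psi=-\cos(\phi_1+\dots+\phi_n)$. With $\epsilon_k=|b_n|/|b_k|$ and $0/0=0$,
the function
\[
\Theta(t)=t+\sum_{k<n}\arcsin(\epsilon_k\sin t)
\]
is concave on $[0,\pi]$, and satisfies $\Theta(0)=0$ and $\Theta(\pi)=\pi$. Let
$\theta_n$ be the smallest solution of $\Theta(t)=\psi$ in $[0,\pi]$, and let
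$\theta_k=\arcsin(\epsilon_k\sin\theta_n)$ for $k<n$. Then
\begin{equation}\label{eq:sine}
\theta_1+\dots+\theta_n=\psi,\qquad
|b_1|\sin\theta_1=\dots=|b_n|\sin\theta_n=:\chi .
\end{equation}
Put $\beta_k=|b_k|\cos\theta_k$, $A=\prod_ka_k$ and $C=\prod_kc_k$. If
$\chi\le1$, also put
\[
\kappa=\sqrt{1-\chi^2},\qquad\beta_k^\pm=\beta_k\pm\kappa,\qquad
T_\pm=\prod_k\beta_k^\pm .
\]

\begin{theorem}\label{thm:1}
For the cyclic interconnection and any generalised disks $\D_1,\dots,\D_n$,
numbered as above, the following are equivalent.
\begin{enumerate}[(i)]
\item The interconnection is robustly invertible.
\item At least one of the following holds:
\begin{enumerate}[(a)]
\item all $a_k>0$, and either $\chi>1$ or $A>T_+$;
\item all $c_k>0$, and either $\chi>1$ or $C>T_+$;
\item $a_k,c_k>0$ for $k<n$, $a_n,c_n\le0$, $\chi\le1$, and $\min\{A,C\}>T_-$.
\end{enumerate}
\item A diagonal certificate exists.
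\end{enumerate}
\end{theorem}

Replacing each $\D_k$ by $\gamma_k\D_k$, with $\gamma_k>0$, replaces
$(a_k,b_k,c_k)$ by $(a_k/\gamma_k,b_k,\gamma_kc_k)$. This leaves $\chi$ and
$T_\pm$ unchanged, and turns $A$ and $C$ into $A/\bar\gamma^n$ and
$C\bar\gamma^n$. The criterion therefore still depends on the indices only
through their geometric mean.

\begin{proof}
Put $w_k=u_k$ and $w_{n+1}=y_n$, so that the $k$th form is $q_k(w_k,w_{k+1})$.
After multiplying $w_k$ by $e^{-\ii(\phi_1+\dots+\phi_{k-1})}$, and conjugating
all the variables if necessary, we may assume that
\[
b_k\ge0,\qquad w_{n+1}=e^{\ii\psi}w_1 .
\]
Note that $\beta_k\ge0$ for $k<n$. By \eqref{eq:q} and \eqref{eq:sine},
$a_kc_k=\beta_k^2-1+\chi^2$, which equals $\beta_k^+\beta_k^-$ when $\chi\le1$.
The implication (iii)$\implies$(i) is immediate.

\medskip\noindent
(ii)$\implies$(iii): We first show that if $\zeta_{n+1}=e^{\ii\psi}\zeta_1$, then
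\begin{equation}\label{eq:W}
W(\zeta):=\sum_{k=1}^n\Big(\beta_k\big(|\zeta_k|^2+|\zeta_{k+1}|^2\big)
-2b_k\re(\bar\zeta_k\zeta_{k+1})\Big)\ge0 .
\end{equation}
Suppose $\chi>0$, so that every $\theta_k\in(0,\pi)$. Divide $[0,\psi]$ into
intervals of lengths $\theta_1,\dots,\theta_n$. On the $k$th interval let $f$
solve $f''=-f$ with end values $\zeta_k$ and $\zeta_{k+1}$. Integration by parts
and \eqref{eq:sine} give
\[
W(\zeta)=\chi\int_0^\psi\big(|f'|^2-|f|^2\big)\,dt .
\]
Since $f(\psi)=e^{\ii\psi}f(0)$, the function $f$ has an orthogonal expansion
with frequencies $1+2\pi j/\psi$, $j\in\mathbb Z$. These have modulus at least
one because $\psi\le\pi$, and \eqref{eq:W} follows.

If $\chi=0$, the terms with $k<n$ are $b_k|\zeta_{k+1}-\zeta_k|^2$. The last term
is nonnegative unless $b_n>0$ and $\theta_n=\psi=\pi$, when it equals
$-b_n|\zeta_n-\zeta_1|^2$. In that case the minimality of $\theta_n$ gives
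$\Theta'(\pi)\ge0$, that is $\sum_{k<n}1/b_k\le1/b_n$, and \eqref{eq:W} follows
from the Cauchy--Schwarz inequality.

Given $r_k>0$ with $\prod r_k=1$, put $\ell_k=r_1\cdots r_{k-1}$,
$\lambda_k=1/(\ell_k\ell_{k+1})$ and $w_k=\ell_k\zeta_k$. Then
\begin{equation}\label{eq:cert}
\sum_k\lambda_kq_k(w_k,w_{k+1})=W(\zeta)+\sum_km_k|\zeta_k|^2,
\end{equation}
where $m_k=(a_{k-1}r_{k-1}-\beta_{k-1})+(c_k/r_k-\beta_k)$, and the index $0$
means $n$.

In case (a), choose $x>-\min_k\beta_k$ with $\prod_k(\beta_k+x)=A$. If
$\chi\le1$ then $x>\kappa$, since otherwise $A\le T_+$. So $x^2>1-\chi^2$ for
every value of $\chi$. Taking $r_k=(\beta_k+x)/a_k$ gives
\[
m_k=\frac{x^2-1+\chi^2}{\beta_k+x}>0,
\]
and $\lambda$ is a certificate. In case (b), use $\prod_k(\beta_k+x)=C$ and
$r_k=c_k/(\beta_k+x)$ in the same way.

In case (c), $\beta_k^\pm>0$ for $k<n$, and $T_-<0$. Let $E_+=A-T_-$ and
$E_-=C-T_-$, which are positive. Since $AC=T_+T_-$,
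\[
E:=A+C-T_+-T_-=E_+E_-/|T_-|>0 .
\]
For $1\le k\le n$ define
\[
h_k^\pm=E_\pm\prod_{j=k}^{n-1}\beta_j^\pm,\qquad h_k=h_k^++h_k^-,\qquad
x_k=\kappa\,\frac{h_k^+-h_k^-}{h_k}.
\]
Take $r_k=h_k/(a_kh_{k+1})$ for $k<n$, and $r_n=a_1\cdots a_{n-1}h_n/h_1$. For
$k<n$ we get $a_kr_k-\beta_k=x_{k+1}$ and $c_k/r_k-\beta_k=-x_k$. Hence $m_k=0$
for $1<k<n$. Writing $U_\pm=\prod_{k<n}\beta_k^\pm$, so that $U_+\ge U_->0$, the
other two coefficients satisfy
\begin{align*}
h_1m_1&=E_+(A-T_+)+E_-(A-T_-)=E_+E>0,\\
h_nm_n&=E_+(C-T_-)/U_-+E_-(C-T_+)/U_+\ge E_-E/U_+>0 .
\end{align*}
By \eqref{eq:cert}, every vector solution has $w_1=0$. Since $a_k>0$ for $k<n$,
it follows in turn that $w_2=\dots=w_n=0$. Lemma~\ref{lem:dual} gives (iii).

\medskip\noindent
(i)$\implies$(ii): Since $\det R=\pm(\prod\delta_k+\prod\nu_k)$, we cannot have
$0\in\D_k$ and $\infty\in\D_l$ with $k\ne l$. So either all $a_k>0$, or all
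$c_k>0$, or there is an $l$ with $a_l,c_l\le0$ and $a_k,c_k>0$ for $k\neq l$.
Moreover there are no $r_k>0$ with
\begin{equation}\label{eq:ray}
\prod_kr_k=1,\qquad a_kr_k^2-2\beta_kr_k+c_k\le0\quad(k=1,\dots,n),
\end{equation}
since $w_{k+1}=r_ke^{\ii\theta_k}w_k$ would give a nonzero scalar solution. The
substitution $r_k\mapsto1/r_k$ exchanges the roles of $a_k$ and $c_k$ in
\eqref{eq:ray}.

Suppose that all $a_k>0$, but that (a) and (b) fail. Then $\chi\le1$ and
$0<A\le T_+$, so all $\beta_k^+>0$. The $k$th inequality in \eqref{eq:ray} holds
on $[c_k/\beta_k^+,\beta_k^+/a_k]$. The right endpoints have product
$T_+/A\ge1$. Either some left endpoint is nonpositive, or all $c_k>0$ and the
left endpoints have product $C/T_+\le1$. So \eqref{eq:ray} is solvable, a
contradiction. The case where all $c_k>0$ is symmetric.

In the remaining case all $b_k\ge1$. Put $\omega_k=\arcsin(1/b_k)$. For $k\ne l$,
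$\D_k$ meets every open ray from the origin with argument in $[0,\omega_k]$,
while $\D_l$ contains every ray with argument in $[0,\pi-\omega_l]$. No product
of points of the disks may equal $e^{\ii\psi}$, so
\[
\pi-\omega_l+\sum_{k\ne l}\omega_k<\psi\le\pi .
\]
Thus $b_l<b_k$ for $k\ne l$. Hence $l=n$, and the left side is
$\Theta(\pi-\omega_n)$. By concavity $\Theta\ge\psi$ on $[\theta_n,\pi]$, so
$\theta_n>\pi-\omega_n$. It follows that $\chi<1$, $\beta_n<0$ and $T_-<0$.

If $A\le T_-$, then $a_n<0$. Choose $r_k=\beta_k^-/a_k$ for $k<n$, and choose
$r_n$ to make the product one. Then $r_n\ge\beta_n^-/a_n$, which is the larger
root of the concave $n$th quadratic, so \eqref{eq:ray} holds. This contradiction
shows that $A>T_-$. By symmetry $C>T_-$, and (c) holds.
\end{proof}

\subsection{A classification of the exact interconnections}\label{sec:net}

Call $S$ \emph{exact} if, for every choice of generalised disks, robust
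invertibility implies the existence of a diagonal certificate.

Let $S$ be irreducible. For almost every diagonal $Z$, the matrix $(Z-S)^{-1}$
exists and has no zero off-diagonal entry. Indeed, in the expansion of an entry
in powers of the $1/Z_{kk}$, a shortest path contributes a monomial that no other
walk shares.

\begin{theorem}\label{thm:2}
Let $S\in\C^{n\times n}$ be irreducible, and let $Z$ be any diagonal matrix such
that $N=(Z-S)^{-1}$ exists and has no zero off-diagonal entry. The following are
equivalent.
\begin{enumerate}[(i)]
\item $S$ is exact.
\item By reordering the subsystems, and multiplying rows and columns by nonzero
constants, $N$ can be brought to the form
\begin{equation}\label{eq:ring}
\begin{bmatrix}
N_1&\rho J&\cdots&\rho J\\
\sigma J&N_2&\ddots&\vdots\\
\vdots&\ddots&\ddots&\rho J\\
\sigma J&\cdots&\sigma J&N_m
\end{bmatrix},\qquad N_j=N_j^{\mathsf T},
\end{equation}
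where $m\ge1$, $\rho,\sigma\in\C\setminus\{0\}$, and each $J$ is a matrix of ones
of the appropriate size.
\end{enumerate}
\end{theorem}

An invertible linear change of the pair $(u_k,y_k)$ permutes the indefinite
forms, and so preserves exactness. With $\eta=Zy-u$, the interconnection becomes
$y=N\eta$. Therefore $S$ is exact if and only if $N$ is, and from now on the
$q_k$ are forms in $(\eta_k,y_k)$, normalised as in \eqref{eq:q}. For the same
reason, we may scale the rows and columns of $N$ and alter its diagonal.

The proof uses three lemmas. The first two adapt known arguments (see
Section~\ref{sec:prior}), and the third supplies the obstruction to exactness.

\begin{lemma}\label{lem:cyc}
Let $\tilde q_1,\dots,\tilde q_m$ be any Hermitian forms on $\C^2$, and let
$w_1,\dots,w_{m+1}\in\C^p$ satisfy $w_{m+1}=zw_1$, with $z\in\C\setminus\{0\}$.
There are scalars $\omega_j$ such that $|\omega_j|=|w_j|$,
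$\omega_{m+1}=z\omega_1$, and
$\tilde q_j(\omega_j,\omega_{j+1})\le\tilde q_j(w_j,w_{j+1})$ for all $j$.
\end{lemma}
\begin{proof}
Rotating the variables, and $z$ with them, we may assume that the cross terms
are $-2\tilde b_j|w_j||w_{j+1}|\cos\alpha_j$ with $\tilde b_j\ge0$. Here
$\alpha_j\in[0,\pi]$ is the angle between $w_j$ and $w_{j+1}$ in
$\mathbb R^{2p}$, taken to be $\pi$ if either vanishes. The triangle inequality
for angles gives $\sum\alpha_j\ge|\arg z|$, where $\arg z\in(-\pi,\pi]$. Choose
$\vartheta_j\in[-\alpha_j,\alpha_j]$ with sum $\arg z$, and put
$\omega_j=|w_j|e^{\ii(\vartheta_1+\dots+\vartheta_{j-1})}$.
\end{proof}

\begin{lemma}\label{lem:rec}
Let $\eta_k,y_k$, $k\in B$, be linear functionals on a complex space $V$ of
dimension $|B|$, such that
\begin{equation}\label{eq:rec}
\sum_{k\in B}\big(\eta_k(v)y_k(v')-y_k(v)\eta_k(v')\big)=0\qquad(v,v'\in V).
\end{equation}
If $\sum_{k\in B}q_k(\eta_k,y_k)$ is not positive definite on $V$, then some
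nonzero $v\in V$ has $q_k\le0$ for all $k\in B$.
\end{lemma}
\begin{proof}
The matrix of $q_k$ has determinant $-1$. So a change of the $k$th pair with
determinant one gives $q_k=|\xi_k|^2-|\xi_k'|^2$, and this preserves
\eqref{eq:rec}. If $\xi=(\xi_k)_k$ vanishes at a nonzero $v$, we are done.
Otherwise $\xi'=M\xi$, where $M=M^{\mathsf T}$ by \eqref{eq:rec}, and the
spectral norm satisfies $\|M\|\ge1$ by hypothesis. Takagi's factorisation
$M=U\Sigma U^{\mathsf T}$, with $U$ unitary and $\Sigma$ the diagonal matrix of
singular values, provides $\xi\ne0$ with $M\xi=\|M\|\bar\xi$. For this vector
every $q_k\le0$.
\end{proof}

For distinct $i,j,k$, define the set
\[
P_{ij}(k)=\left\{\frac{N_{kj}}{N_{ki}},\ \frac{N_{ij}N_{jk}}{N_{ji}N_{ik}}\right\}.
\]
Call $\{i,j,k\}$ \emph{reciprocal} if $N_{ij}N_{jk}N_{ki}=N_{ji}N_{kj}N_{ik}$,
that is, if the two numbers coincide. Row and column scalings do not affect this
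property.

\begin{lemma}\label{lem:obs}
Let $N$ be exact, with no zero off-diagonal entry, and let $i,j,k,l$ be distinct.
If neither $\{i,j,k\}$ nor $\{i,j,l\}$ is reciprocal, then $P_{ij}(k)=P_{ij}(l)$.
\end{lemma}
\begin{proof}
We will give subsystems $i$ and $j$ nearly complementary disks, and all the
others small disks. Take the diagonal of $N$ to be zero, and let $K$ be the set
of indices other than $i$ and $j$. As the $i$th and $j$th pairs of variables use
$x=(\eta_i,y_i/N_{ij})^{\mathsf T}$ and $x'=(y_j/N_{ji},\eta_j)^{\mathsf T}$.
Then $x$ and $\eta_K=(\eta_r)_{r\in K}$ are free coordinates on the solutions of
$y=N\eta$, and
\[
x'=x+\sum_{r\in K}e_r\eta_r,\qquad y_r=f_r(x)+O(|\eta_K|)\quad(r\in K),
\]
where $e_r=(N_{jr}/N_{ji},-N_{ir}/N_{ij})^{\mathsf T}$ and
$f_r(x)=N_{ri}x_1+N_{rj}x_2$. Let
\[
g_r(x)=\det[\,e_r\ \ x\,]=\frac{N_{ir}}{N_{ij}}x_1+\frac{N_{jr}}{N_{ji}}x_2 .
\]
The elements of $P_{ij}(r)$ are the ratios of the second coefficient to the first
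in $f_r$ and in $g_r$.

Fix a vector-valued $\hat x$ whose entries $\hat x_1,\hat x_2\in\C^2$ are
linearly independent. Evaluating a Hermitian form $F$ at $\hat x$ gives $\tr(FX)$
for a fixed $X\succ0$. Put
\[
\tau_r=|g_r(\hat x)|/|f_r(\hat x)|,\qquad F_r=\tau_r|f_r|^2-\tau_r^{-1}|g_r|^2 .
\]
The $F_r$ lie in the three-dimensional real space of Hermitian forms that vanish
at $\hat x$. We claim that $F_k$ and $F_l$ are linearly dependent.

Suppose not, and complete them to a basis of this space with a form $H$. Since
$\tr(HX)=0$, $H$ is indefinite, and we scale it so that $\det H=-1$. The forms
$F_k,F_l,H$ have no common zero $x\in\C^2\setminus\{0\}$, since $xx^*$ would then
be proportional to $X$. The Gram determinant identity
\[
|e_r^*Hx|^2=H(e_r)H(x)+|g_r(x)|^2
\]
shows that $|e_r^*Hx|=|g_r(x)|$ whenever $H(x)=0$. Being an identity of Hermitian
forms in $x$, it also holds at $\hat x$. Now let
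\[
L=\tfrac12\sum_{r\in K}\big(\tau_r|f_r|^2+\tau_r^{-1}|g_r|^2\big).
\]
We have $L(x)\ge\sum_r|f_r(x)||g_r(x)|$, with equality only if every $F_r(x)=0$.
By compactness there is a $\delta\in(0,1)$ such that
\begin{equation}\label{eq:gap}
\delta L(x)>\sum_{r\in K}|f_r(x)||e_r^*Hx|\quad
\text{for all }x\in\C^2\setminus\{0\}\text{ with }H(x)=0 .
\end{equation}
For small $\varepsilon>0$, the constraints
\begin{equation}\label{eq:disks}
H(x)\le0,\qquad 2\varepsilon\delta L(x')-H(x')\le0,\qquad
|\eta_r|^2-\varepsilon^2|y_r|^2\le0\quad(r\in K)
\end{equation}
are given by indefinite forms, and so define generalised disks.

Suppose that \eqref{eq:disks} has nonzero scalar solutions along a sequence
$\varepsilon\to0$. The last constraints give $|\eta_K|=O(\varepsilon|x|)$, so we
can normalise to $|x|=1$. Expanding the second constraint gives
\[
2\varepsilon\delta L(x)\le H(x)+2\varepsilon\sum_{r\in K}|f_r(x)||e_r^*Hx|
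+O(\varepsilon^2).
\]
Since $H(x)\le0$, any limit point of the $x$ has $H(x)=0$ and violates
\eqref{eq:gap}. Robust invertibility therefore holds for all small $\varepsilon$.

On the other hand, choose $\delta'\in(\delta,1)$, and put $x=\hat x$ and
$\eta_r=\varepsilon\delta'\tau_r^{-1}e_r^*H\hat x$. Then $H(x)=0$,
$|\eta_r|=\varepsilon\delta'|f_r(\hat x)|$, and
\[
H(x')=2\varepsilon\delta'\sum_{r\in K}\tau_r^{-1}|g_r(\hat x)|^2+O(\varepsilon^2)
=2\varepsilon\delta'L(\hat x)+O(\varepsilon^2).
\]
For small $\varepsilon$ this is a nonzero vector solution of \eqref{eq:disks}.
By Lemma~\ref{lem:dual} this contradicts exactness, and the claim is proved.

By hypothesis $f_k,g_k$ are linearly independent, as are $f_l,g_l$. Hence
$F_l\ne0$, and $F_k$ lies in the real span of $|f_l|^2$ and $|g_l|^2$ for every
$\hat x$. As $\tau_k$ varies with $\hat x$, both $|f_k|^2$ and $|g_k|^2$ lie in
this span. Its only elements of rank one are the multiples of $|f_l|^2$ and of
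$|g_l|^2$. So $f_k,g_k$ are proportional to $f_l,g_l$ in some order.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
(ii)$\implies$(i): Let $N$ equal \eqref{eq:ring}, and fix disks for which there
is no nonzero scalar solution. If $m=1$ or $\rho=\sigma$, then $N$ is symmetric,
and Lemma~\ref{lem:rec} shows that $\lambda_k=1$ is a certificate. So assume that
$m\ge2$ and $\rho\ne\sigma$. Let $B_j$ be the index set of the $j$th block, and
put
\[
t_j=\sum_{k\in B_j}\eta_k,\qquad w_j=\sigma\sum_{i<j}t_i+\rho\sum_{i\ge j}t_i .
\]
Then, with $\mathbf1$ a vector of ones,
\begin{equation}\label{eq:ports}
y_{B_j}=N_j\eta_{B_j}+(w_j-\rho t_j)\mathbf1,\qquad
t_j=\frac{w_j-w_{j+1}}{\rho-\sigma},\qquad w_{m+1}=\frac\sigma\rho w_1 .
\end{equation}
In particular $t\mapsto(w_1,\dots,w_m)$ is a bijection.

Let $Q_j=\sum_{k\in B_j}q_k$, viewed as a form in $\eta$. Let $V_j$ be the space
of vectors supported on $B_j$ with zero sum, which has dimension $|B_j|-1$.
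Adding an element of $V_j$ to $\eta$ changes neither $w$ nor any pair
$(\eta_k,y_k)$ with $k\notin B_j$. For $B=B_j$, the left side of \eqref{eq:rec}
equals $t_j(v)w_j(v')-w_j(v)t_j(v')$. So Lemma~\ref{lem:rec} applies to
$V_j+\C\eta$ for every $\eta\notin V_j$.

We first check that $Q_j$ is positive definite on $V_j$. For each $k\notin B_j$,
impose one homogeneous linear equation on $(\eta_k,y_k)$ that forces $q_k\le0$.
The solution space contains $V_j$ and has dimension at least $|B_j|$, so it
contains some $V_j+\C\eta$ with $\eta\notin V_j$. If $Q_j$ were not positive
definite on $V_j$, Lemma~\ref{lem:rec} would give a nonzero scalar solution.

It follows that $\min_{v\in V_j}Q_j(\eta+v)$ is a Hermitian form in $\eta$. By
\eqref{eq:ports} it depends only on $(w_j,w_{j+1})$, and we write it as
$\tilde q_j(w_j,w_{j+1})$. Suppose that there is a nonzero vector solution. It
satisfies $\tilde q_j(w_j,w_{j+1})\le0$ for all $j$. It also has $w\ne0$, because
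$\sum_jQ_j$ is positive definite on $\bigoplus_jV_j$. Lemma~\ref{lem:cyc} gives
scalars $\omega_j$, not all zero, satisfying the same inequalities. Choose
$\eta\in\C^n$ with $w(\eta)=\omega$, and add to it the minimiser from each $V_j$,
so that $Q_j(\eta)\le0$ for all $j$.

By Lemma~\ref{lem:rec}, some nonzero element of $V_j+\C\eta$ has $q_k\le0$ for
all $k\in B_j$. It cannot lie in $V_j$, so it can be scaled to $\eta+v_j$ with
$v_j\in V_j$. Then $\eta+v_1+\dots+v_m$ is a nonzero scalar solution, a
contradiction. Lemma~\ref{lem:dual} now provides a certificate.

\medskip\noindent
(i)$\implies$(ii): Fix an index $o$, and normalise $N$ so that $N_{oo}=0$ and
$N_{ok}=N_{ko}=1$ for $k\ne o$. The substitution $\eta_o=\eta_o'+ty_o$ adds $t$
to every entry outside row and column $o$, and preserves exactness.
Lemma~\ref{lem:obs} applies to the shifted matrix for all but finitely many $t$,
and we denote its sets by $P^t_{ij}(k)$.

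Let $\mathcal G_o$ be the graph on the indices other than $o$ in which $ij$ is an
edge when $\{o,i,j\}$ is not reciprocal, that is, when $N_{ij}\ne N_{ji}$. The
shift does not change this graph. We establish five properties, each valid for
every choice of $o$.

\smallskip
\emph{1. The set $\{N_{ij},N_{ji}\}$ is the same for all edges $ij$ of a
component.} This follows from Lemma~\ref{lem:obs}, since
$P_{oj}(k)=\{N_{kj},N_{jk}\}$.

Call this set $\{\rho,\sigma\}$, and write $i\to j$ if $N_{ij}=\rho$ and
$N_{ji}=\sigma$. In the next two steps, choose an admissible $t$ for which
$r=(\rho+t)/(\sigma+t)$ is not a root of unity. If $i\to j$, then
$P^t_{ij}(o)=\{1,r\}$.

\smallskip
\emph{2. If $i\to j$ and a third vertex $k$ is adjacent to neither, then
$N_{ki}=N_{kj}$.} Here $P^t_{ij}(k)=\{v,vr\}$, with $v=(N_{kj}+t)/(N_{ki}+t)$.
This set must equal $\{1,r\}$, and $r^2\ne1$, so $v=1$.

\smallskip
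\emph{3. If $i\to j\to k$, then $i\to k$.} The ratio of the second element of
$P^t_{ij}(k)$ to the first is $r^2(N_{ki}+t)/(N_{ik}+t)$. By
Lemma~\ref{lem:obs} it lies in $\{1,r,r^{-1}\}$. By property 1, so does
$(N_{ki}+t)/(N_{ik}+t)$. The latter must therefore be $r^{-1}$, which means that
$i\to k$.

In particular, if nonadjacent vertices $i,k$ have a common neighbour $l$, then
\begin{equation}\label{eq:twins}
N_{il}=N_{kl},\qquad N_{li}=N_{lk}.
\end{equation}

\emph{4. There are no distinct vertices $i,j,k,l$ such that $ij$ and $kl$ are
edges, while $ik$, $jk$ and $il$ are not.} Otherwise property 2 shows that the
entries of $N$ on the three non-edges have a common value $v$, so that
\[
P^t_{ik}(j)=\Big\{\frac{v+t}{N_{ji}+t},\frac{v+t}{N_{ij}+t}\Big\},\qquad
P^t_{ik}(l)=\Big\{\frac{N_{lk}+t}{v+t},\frac{N_{kl}+t}{v+t}\Big\}.
\]
Each set has two elements, so they are equal. Comparing products gives
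\[
(v+t)^4=(N_{ij}+t)(N_{ji}+t)(N_{kl}+t)(N_{lk}+t)
\]
for infinitely many $t$. Hence $N_{ij}=N_{ji}=v$, a contradiction.

\smallskip
\emph{5. Every vertex in the component of an edge $ij$ is adjacent to $i$ or
$j$.} Otherwise there is a $k$ at distance two from $\{i,j\}$. Let $l$ be
adjacent to $k$ and, say, to $j$. By property 4, $l$ is also adjacent to $i$. By
\eqref{eq:twins}, $\{k,l,i\}$ and $\{k,l,j\}$ are reciprocal. So are $\{k,o,i\}$
and $\{k,o,j\}$, whereas $\{k,i,j\}$ and $\{k,o,l\}$ are not. Thus $ij$ and $ol$
are edges of $\mathcal G_k$ with no edge between them. This contradicts
property 4 for $\mathcal G_k$.

\smallskip
If $\mathcal G_o$ has no edges, then $N$ is symmetric and (ii) holds with $m=1$.
Otherwise, by property 4, all the edges lie in one component $\mathcal I$. By
property 5, being equal or nonadjacent is an equivalence relation on
$\mathcal I$. By \eqref{eq:twins} and property 3, the relation $\to$ linearly
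orders its classes, say as $B_1,\dots,B_{m-1}$. On $\mathcal I$, the matrix $N$
therefore has the form \eqref{eq:ring}.

Let $B_m$ consist of the remaining indices, including $o$. The corresponding
diagonal block is symmetric. For each $k\in B_m$, property 2 (or the
normalisation, if $k=o$) gives a $v_k\neq0$ with $N_{ki}=N_{ik}=v_k$ for all
$i\in\mathcal I$. Multiply row $k$ by $\sigma/v_k$ and column $k$ by $\rho/v_k$,
for each $k\in B_m$. The last block stays symmetric, and we obtain
\eqref{eq:ring}.
\end{proof}

\begin{remark}
Equation \eqref{eq:ports} explains the form \eqref{eq:ring}. Each block is a
reciprocal network with one external pair of variables $(w_j,w_{j+1})$, and these
pairs are joined in a loop. The blocks may be dense and of any size.
\end{remark}

\begin{remark}
A reducible $S$ is exact if and only if its irreducible diagonal blocks are,
blocks of size one being trivially exact. Indeed $\det R$ factors over the
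blocks. If every block has a certificate, a vector solution vanishes block by
block, starting upstream. If one block is not exact, give it disks that show
this, and give the others small disks about $0$. Robust invertibility then holds,
and a vector solution for that block extends by $y_k=0$ elsewhere.
\end{remark}

\subsection{Stability criteria based on the theorems}\label{sec:stab}

For scalar linear time-invariant subsystems, Theorem~\ref{thm:1} can be applied
at each point $s$ of the closed right half-plane, as in \cite[\S2.2]{Pat23}. The
disks may depend on $s$, and may now be centred on complex nominal responses. The
certificate also covers nonlinear, time-varying and multivariable subsystems, by
the usual dissipativity argument \cite{MH78}. The following gain bound is of the
kind anticipated in \cite[Remark 2]{Pat23}.

\begin{corollary}\label{cor}
Suppose that $S$ is cyclic and Theorem~\ref{thm:1}(ii) holds, or that $S$
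satisfies Theorem~\ref{thm:2}(ii) and is robustly invertible for the given disks.
There is a constant $\Gamma$, depending only on $S$ and the disks, with the
following property. If locally square integrable $\C^p$-valued signals
$u_k,y_k,d_k$ satisfy $u=Sy+d$ and $\int_0^Tq_k(u_k,y_k)\,dt\le0$ for all $k$,
then
\[
\int_0^T|y|^2\,dt\le\Gamma\int_0^T|d|^2\,dt .
\]
\end{corollary}
\begin{proof}
A certificate exists. Absorbing the cross terms gives constants
$\varepsilon,\Gamma>0$ such that
$\sum_k\lambda_kq_k((Sy+d)_k,y_k)\ge\varepsilon(|y|^2-\Gamma|d|^2)$ for all
$y,d\in\C^n$. Sum over the $p$ coordinates and integrate.
\end{proof}

\subsection{Numerical examples}

Consider the loop with
\[
G_1(s)=\frac1{\tau_1s+1},\qquad G_2(s)=\frac1{\tau_2s+1},\qquad
G_3(s)=K\,\frac{3+4e^{-s\tau_3}}7,
\]
where $K>0$ and the $\tau_k>0$ are unknown. The lags lie in the disk with
$(a,b,c)=(2,1,0)$, and $G_3$ lies in the disk with $(a,b,c)=(7/(4K),3/4,-K/4)$.
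Here $\psi=\pi$, $\cos\theta_1=\cos\theta_2=\kappa=2/3$ and $\cos\theta_3=1/9$.
Thus $T_+=4/3$ and $A=7/K$, and Corollary~\ref{cor} gives stability for
\[
K<21/4 .
\]
This cannot be improved. For $K=21/4$ and $\tau_1=\tau_2=1$, the loop has a pole
at $s=\ii\sqrt5/2$ when $\tau_3$ is chosen so that $3e^{-s\tau_3}=-2-\ii\sqrt5$.
Using the shape of the third disk for all three subsystems in \cite{Pat23} gives
$K<((\sqrt{37}-3)/2)^3\approx3.66$, and the small gain theorem gives $K<1$.

Next take a cycle of four subsystems, and add an inner loop by setting
$u_1=-y_2-y_4$. Then
\[
N=(I_4-S)^{-1}=\frac13\begin{bmatrix}1&-2&-1&-1\\1&1&-1&-1\\1&1&2&-1\\1&1&2&2\end{bmatrix},
\]
so $P_{13}(2)=\{-1,\tfrac12\}$ and $P_{13}(4)=\{2,-1\}$. By Lemma~\ref{lem:obs},
this one extra link destroys exactness.

\subsection{Relation to earlier results}\label{sec:prior}

\begin{enumerate}
\item \emph{Secant criteria.} The theorem of \cite{Pat23} is the case
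$\D_k=\gamma_k\D$ of Theorem~\ref{thm:1}, where $\D$ has real coefficients
$(a,b,c)$. Then every $\beta_k$ equals $\beta=|b|\cos(\psi/n)$, and the
thresholds in (a) and (b) are roots of $a-2\beta\bar\gamma+c\bar\gamma^2$. For
$(a,b,c)=(2,1,0)$, condition (a) is $\bar\gamma\cos(\pi/n)<1$, and its
equivalence with (iii) is due to Arcak and Sontag \cite{AS06}.

\item \emph{Products of sets.} The sine rule in \eqref{eq:sine} is a form of the
matching condition that identifies candidate boundary points of a product of
disks \cite{PSS94,FP02}. Theorem~\ref{thm:1} determines which solution decides
invertibility, includes the unbounded disks, and supplies the certificate.
Inequality \eqref{eq:W} is a twisted relative of the discrete Wirtinger
inequalities in \cite{Izm15}. Lemma~\ref{lem:cyc} is the angle argument behind
the product rule for scaled relative graphs \cite{RHY22,YCQ26} and the cyclic
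small phase theorem \cite{CCZ23}. The passage from scalar to multivariable
subsystems in a single loop is already a feature of that work.

\item \emph{The structured singular value.} Write $q_k=|\xi_k|^2-|\xi_k'|^2$, and
suppose that the interconnection becomes $\xi'=M\xi$. Robust invertibility then
means $\mu(M)<1$ for diagonal complex uncertainty, and a certificate means
$\|DMD^{-1}\|<1$ for some positive diagonal $D$. For $n=3$, scaling the
off-diagonal entries of the last row to $N_{21}$, and those of the last column to
$N_{12}$, always gives \eqref{eq:ring}. This recovers Doyle's theorem for three
scalar blocks \cite{Doy82}. The case $m=1$, which is the substance of
Lemma~\ref{lem:rec}, is the known result on reciprocal networks
\cite{You59,YK95}. The cycle is the case $m=n$. To our knowledge, the sufficiency
of \eqref{eq:ring} in general, and its necessity, are new.
\end{enumerate}

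\begin{remark}
Exactness refers to all generalised disks. An interconnection outside the family
\eqref{eq:ring} can still be lossless for a restricted class of disks. In
particular the disks in \eqref{eq:disks} need not be symmetric about the real
axis, and we do not classify the real matrices $S$ that are lossless for the
symmetric disks alone.
\end{remark}

\section{Conclusions}

A necessary and sufficient secant criterion has been derived for a cycle of
scalar subsystems in arbitrary generalised disks, together with a diagonal
certificate that gives gain bounds for nonlinear and multivariable loops. The
irreducible interconnections for which such certificates are lossless for all
complex disks have been shown to be exactly the reciprocal networks and the rings
built from them.

\end{document}
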